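# Follow-ups Come at a Price: The Minimax Regret of Contextual Bandits with Post-serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with post-serving contexts, part of the context is revealed only after the arm is chosen. We characterize the minimax regret of this problem within a factor of 3, for arbitrary reward and policy classes and adversarial contexts and arm sets. It is the full-information regret of the policy class plus the regret of a bandit that sees the whole context in time but whose arms carry known, adversarial *prices*. The upper bound is an unconditional black-box reduction. The lower bound holds whenever some values of the follow-up settle the rewards.

The prices cannot be dropped, and we determine what they can cost. A reward class with ordinary regret $V$ has post-serving regret $O(\sqrt{TV}+T^{2/3}(\ln N)^{1/3})$ against $N$ policies, for any number of arms. Both terms are necessary, the second up to a logarithm. Thus a late context can turn regret $\sqrt T$ into $T^{3/4}$, and for polynomially many policies into nothing worse. For linear rewards and oblivious contexts, a second algorithm attains the optimal rate up to a constant.

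## 1 Introduction

A recommender system often learns what mattered only after it has acted. How much time the user had, or what they were looking for, becomes clear during the session. Wang et al. (2023) called such information the *post-serving context*. They assumed rewards linear in a pre-serving context $x$ and a post-serving context $z$, and that $\mathbb E[z\mid x]$ is learnable at a speed $\alpha\le 1/2$. With $K$ arms and total context dimension $d_u$, they obtained regret $\widetilde O(T^{1-\alpha}d_u^\alpha+d_u\sqrt{KT})$.

One term of this bound pays for not knowing the follow-up, and the other for not knowing the rewards. This raises two questions. Do the two costs separate for every reward model? And how much harder can a problem become merely because its context arrives late? We answer both, without assuming that $z$ can be predicted from $x$.

**Main Contributions.**

- First, we give a reduction that runs a bandit algorithm which needs $z$ before acting, although $z$ arrives afterwards. The algorithm only has to accept known additive prices and changing arm sets. The extra cost is the regret of a full-information learner (Theorem 1).
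- Second, we show that this reduction is optimal within a factor of 3 for each problem with conclusive follow-ups, at every horizon (Theorem 2).
- Third, we find the worst-case cost of lateness in terms of the ordinary, unpriced regret (Theorems 3 and 4).
- Lastly, we derive explicit rates for finite and linear reward classes (Corollaries 1 and 2, Theorem 5). In the model of Wang et al. with oblivious contexts, the reward-learning term drops from $d_u\sqrt{KT}$ to $\sqrt{d_uKT}$, up to logarithms.

## 2 Related Works

**Contextual bandits.** Exp4 has regret $O(\sqrt{KT\ln N})$ against $N$ policies (Auer et al., 2002), but makes no use of follow-ups. Inverse gap weighting handles general reward classes (Abe and Long, 1999; Foster and Rakhlin, 2020). For linear rewards, nearly optimal rates are due to Auer (2002) and Li et al. (2019) for oblivious contexts, and to Jin (2026) for adaptive ones. These reward-based methods all use the full context to decide how to explore.

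**Contexts observed in hindsight.** Kirschner and Krause (2019) study a learner who is given the distribution of the context before acting. Besides Wang et al. (2023), the closest work is that of Sessa et al. (2019, 2020) on unknown games, where the opponents' actions play the role of $z$. They pass kernel upper confidence bounds to a full-information learner. This gives an additive bound whose second term is $\widetilde O(d\sqrt T)$ for $d$-dimensional linear rewards. Li et al. (2024) use optimistic posterior samples in the same scheme. The additive form of our bounds goes back to this line of work. To our knowledge, it has not been established beyond optimistic algorithms, nor with a converse for each reward class.

**Coordination by prices.** Splitting an optimization problem by prices is the classical idea of dual decomposition. Hartline et al. (2011) use prices to preserve a distribution in a black-box reduction for mechanism design. Our Lemma 1 is a price-adjustment process in the spirit of the randomized fixed points of Foster and Hart (2021). Theorem 3 runs a master over a base algorithm, as do Agarwal et al. (2017), but groups policies by price quantiles.

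## 3 General Bandits with Post-Serving Contexts

**Basic setup.** There are $K\ge2$ arms, pre-serving contexts $x\in\mathcal X$ and post-serving contexts $z\in\mathcal Z$. A *reward model* $M$ assigns to each $(x,z,a)$ a mean reward $f_M(x,z,a)\in[0,1]$ and a feedback distribution $M(x,z,a)$. The feedback is usually the noisy reward, but Theorems 1 and 2 do not need this.

The learner knows a class $\mathcal M$ containing the true model, and a class $\Pi$ of policies $\pi:\mathcal X\to[K]$. We identify an algorithm with its action probabilities given its observed history. All maps are assumed measurable.

### 3.1 Problem Settings and Assumptions

The environment fixes $M\in\mathcal M$ and $\pi^\star\in\Pi$. Each round $t=1,\dots,T$ has three steps.

1. The environment chooses $x_t$, $z_t$ and a *fallback map* $\sigma_t:[K]\to[K]$. The learner sees $x_t$ and $\sigma_t$.
2. The learner plays an arm $a_t$ in the available set $A_t=\sigma_t([K])$.
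3. The learner sees $z_t$ and feedback $y_t\sim M(x_t,z_t,a_t)$.

The fallback map models changing arm sets: a policy that asks for $k$ is served $\sigma_t(k)$. The basic model of Wang et al. has $\sigma_t=\mathrm{id}$. The environment may use $M$, $\pi^\star$, the past and private randomness. With $f_t(a)=f_M(x_t,z_t,a)$ and $a_t^\star=\sigma_t(\pi^\star(x_t))$, the regret is
$$\mathbb E\sum_{t=1}^T\big(f_t(a^\star_t)-f_t(a_t)\big).$$

Let $V^{\rm post}$ be the infimum over algorithms of the worst-case regret. We compare it with the minimax values of three games with the same horizon, in which nothing arrives late except rewards.

- **Full information, $V^{\rm full}$.** The learner sees $x_t$, deterministically outputs a distribution $P_t$ on $[K]$, and then sees a vector $g_t\in[0,1]^K$. Its regret is the supremum of $\sum_t(g_t(\pi(x_t))-\langle P_t,g_t\rangle)$ over sequences and $\pi\in\Pi$. For finite $\Pi$, Hedge gives $V^{\rm full}\le\sqrt{(T/2)\ln|\Pi|}$.
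- **Ordinary bandit, $V^{\rm pre}$.** The learner sees $z_t$ already in step 1 and competes with the best available arm in each round.
- **Priced bandit, $V^{\rm price}$.** In step 1 the learner sees $z_t$ and a vector $c_t\in[0,1]^K$ chosen by the environment. Arm $a$ pays $f_t(a)+c_t(a)$, and regret in this payoff is measured against $a_t^\star$. The feedback is unchanged.

Only the lower bound uses the following assumption.

**Assumption 1 (Conclusive follow-ups).** For each $\xi\in\{0,1\}^K$ there is $z^\xi\in\mathcal Z$ such that, for all $x$ and $a$, $f_M(x,z^\xi,a)=\xi_a$ and the law $M(x,z^\xi,a)$ does not depend on $M$.

In words, a follow-up is allowed to settle the matter, as when users state which items they wanted. Such values need only be possible, and they can be added to any problem.

### 3.2 Warm-up: Why Do Natural Attempts Fall Short?

One attempt is to give upper confidence bounds to a full-information learner. This can fail for small reward classes. Let arm 1 pay $1/2$ and arm 2 pay $\mathbb 1\{z=i\}$, for an unknown $i\in\{0,\dots,T\}$. If $i=0$ and $z_t=t$, past data never exclude $i=t$. Arm 2 then has upper bound 1 in every round, and regret against the constant policy 1 is linear.

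A second attempt is to run an ordinary bandit algorithm in hindsight, hoping for $V^{\rm post}\lesssim V^{\rm full}+V^{\rm pre}$. But once that algorithm sees $z_t$, it may want feedback from an arm that was not played. Theorem 4 shows that the hoped-for inequality is false. We will instead offer the algorithm prices at which it wants the distribution that was actually played.

## 4 A Market-Clearing Lemma for Arbitrary Demand

Let $A\subseteq[K]$ be nonempty and $C=\{c\in[0,1]^A:\max_ac_a=1\}$. A *demand* is any map $q$ from $C$ to distributions on $A$ such that $q(c)_a=0$ whenever $c_a=0$. Given a target distribution $p$ on $A$ and $\eta\in(0,1]$, start from $v^1=0\in\mathbb R^A$ and iterate
$$c^j_a=\Big(1+v^j_a-\max_bv^j_b\Big)_+,\qquad v^{j+1}=v^j+\eta\big(p-q(c^j)\big).\tag{1}$$

**Lemma 1 (Market clearing).** For every demand, every target and every $n\ge1$,
$$\text{(i)}\ \ \Big\|\frac1n\sum_{j=1}^nq(c^j)-p\Big\|_1\le\frac{4K}{\eta n},\qquad\text{(ii)}\ \ \frac1n\sum_{j=1}^n\langle c^j,q(c^j)-p\rangle\le\eta .$$

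Two features of the lemma matter.

1. The demand need not be continuous or monotone, so it can be the response of any algorithm. A single clearing price may then fail to exist, which is why we use a list.
2. Part (i) matches the target on average. Part (ii) says that the algorithm gains almost nothing from the variation of prices along the list.

*Proof sketch.* An arm priced at zero is not demanded, so $v^j$ stays bounded, which gives (i). Part (ii) follows from the usual potential argument for gradient descent. See Appendix B.1.

## 5 Minimax Learning with Post-Serving Contexts

### 5.1 The Main Algorithm

Let $\mathcal A$ be a full-information algorithm and $\mathcal B$ a priced bandit algorithm.

**Offers.** Take $c\in[0,1]^{A_t}$ with maximum 1, extended by zero outside $A_t$. Let $\tau_c:A_t\to A_t$ send each arm of price 0 to the first arm of price 1, and fix the other arms. The *offer* $O_t(c)$ is the priced round with contexts $(x_t,z_t)$, fallback map $\tau_c\circ\sigma_t$ and prices $c$.

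**Demand.** Let $q_t(c)$ be the distribution that $\mathcal B$ would play if $O_t(c)$ followed its current history. Arms of price 0 are unavailable in the offer, so $q_t$ is a demand.

> **Algorithm 1: PriceMatch.** Given $\epsilon\in(0,1]$, set $\eta=\epsilon/(2T)$ and $n=\lceil16KT^3/\epsilon^2\rceil$. In round $t$:
>
> 1. Receive $x_t,\sigma_t$ and obtain $P_t$ from $\mathcal A$. Let $p_t$ be the image of $P_t$ under $\sigma_t$.
> 2. Play $a_t\sim p_t$ and receive $z_t,y_t$.
> 3. Run (1) with target $p_t$ and demand $q_t$ to obtain $c^1,\dots,c^n$.
> 4. Draw $j_t\in[n]$ with probability proportional to $q_t(c^j)_{a_t}$, and set $c_t=c^{j_t}$. If all these weights vanish, play arbitrarily from now on.
> 5. Append $(O_t(c_t),a_t,y_t)$ to the history of $\mathcal B$.
> 6. Give $\mathcal A$ the vector $g_t(k)=1-c_t(\sigma_t(k))$.

The learner $\mathcal A$ never sees a reward. It treats an arm as good when $\mathcal B$ needs little payment to choose it, whether for its reward or for its information.

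### 5.2 Regret Analysis

**Theorem 1 (Regret of PriceMatch).** If $\mathcal A$ and $\mathcal B$ have worst-case regrets $R_{\mathcal A}$ and $R_{\mathcal B}$, then Algorithm 1 has regret at most $R_{\mathcal A}+R_{\mathcal B}+\epsilon$.

The prices are not an artifact of the algorithm. By randomizing the follow-up, the environment can create them itself.

**Theorem 2 (Minimax characterization).** For all $\mathcal M,\Pi,K,T$, we have $V^{\rm post}\le V^{\rm full}+V^{\rm price}$. Under Assumption 1, also $V^{\rm post}\ge\max\{V^{\rm full},V^{\rm price}/2\}$, and hence
$$\tfrac13\big(V^{\rm full}+V^{\rm price}\big)\ \le\ V^{\rm post}\ \le\ V^{\rm full}+V^{\rm price}.$$

Both proofs are in Appendix B.2. Next we compare with the ordinary bandit, without prices.

**Theorem 3 (Cost of lateness).** Suppose $y_t\in[0,1]$ has mean $f_t(a_t)$, and $2\le|\Pi|=N<\infty$. For every reward class and every $K$,
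$$V^{\rm post}\le10\max\Big\{\sqrt{T\,V^{\rm pre}},\ T^{2/3}(\ln N)^{1/3}\Big\}.$$

In particular, $V^{\rm pre}=o(T)$ and $\ln N=o(T)$ imply $V^{\rm post}=o(T)$, however fast $K$ grows with $T$.

**Theorem 4 (Tightness).** Let $S,J\ge1$ and $m\ge2$ be integers, and set $K=Jm$ and $T=SJm^3$. There is a problem with Bernoulli rewards and $N=K^S$ policies such that
$$V^{\rm pre}\le32S(J-1)m\qquad\text{and}\qquad V^{\rm post}\ge\frac{T}{64m}.$$

Taking $S=1$ gives $N\le T$ and $V^{\rm pre}\le32T/m^2$, so the first term of Theorem 3 is tight up to a constant. If also $J=m$, then $V^{\rm pre}\le32\sqrt T$ and $V^{\rm full}=O(\sqrt{T\ln T})$, yet $V^{\rm post}\ge T^{3/4}/64$.

Taking $J=1$ gives $V^{\rm pre}=0$ and $V^{\rm post}\ge T^{2/3}(\ln N/\ln m)^{1/3}/64$. So the second term is tight up to a factor $(\ln T)^{1/3}$. Theorems 3 and 4 are proved in Appendix B.3.

## 6 Applications and Generalizations

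### 6.1 Nonlinear Rewards

**Corollary 1.** Suppose $y_t\in[0,1]$ has mean $f_t(a_t)$, and $\mathcal F=\{f_M:M\in\mathcal M\}$ is finite. Then
$$V^{\rm post}\le V^{\rm full}+\sqrt{2KT\ln|\mathcal F|}.$$

For example, let $\sigma_t=\mathrm{id}$ and let $z_t$ be drawn given $x_t$ from an unknown conditional law in a finite class $\mathcal P$. The optimal policy is one of $|\mathcal P||\mathcal F|$ candidates, so regret against it is $O(\sqrt{T\ln|\mathcal P|}+\sqrt{KT\ln|\mathcal F|})$. Exp4 pays a factor $\sqrt K$ on both terms.

### 6.2 Linear Rewards with Adaptive Contexts

Suppose $f_M(x,z,a)=\langle u(x,z,a),\theta\rangle\in[0,1]$ for a known map $u$ into $\mathbb R^d$, with $\|\theta\|_2\le1$, $\|u\|_2\le L$ and $L\ge1$. Bounded signed rewards reduce to this case by rescaling and adding a constant coordinate.

**Corollary 2.** If $L=1$, $T>d$ and the reward noise is standard Gaussian, then
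$$V^{\rm post}\le V^{\rm full}+\widetilde O\big(\min\{K,d\}^{1/4}\sqrt{dT}\big).$$

Here $\widetilde O$ hides logarithms in $K,d,T$. The second term improves on the $\widetilde O(d\sqrt T)$ obtained from confidence bounds. For $T\ge d^2$ it matches, up to logarithms, the lower bound of Jin (2026) for features shown in advance. Both corollaries are proved in Appendix B.4.

### 6.3 Linear Rewards with Oblivious Contexts

Call an environment *oblivious* if it draws all the triples $(x_t,z_t,\sigma_t)$ before play begins. PriceMatch does not exploit this, because its prices depend on past rewards. Appendix A gives an algorithm that does.

**Theorem 5.** For linear rewards with 1-sub-Gaussian noise and any full-information algorithm $\mathcal A$, the regret of Algorithm 2 against oblivious environments is at most
$$5R_{\mathcal A}+90\sqrt{dT\,\ln(1+TL^2/d)\,\ln(eK)}.$$

Neither term can be improved in general, except in its constant. The case $d=1$, $\theta=1$ contains the full-information game. For $L=1$, the second term matches the lower bound $\Omega(\sqrt{dT\ln K\ln(T/d)})$ of Li et al. (2019), which holds for $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+\varepsilon}$ with any fixed $\varepsilon>0$. That bound applies when $x_t$ reveals the features and $\Pi$ contains the greedy policies of a $1/T$-net of parameters.

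The model of Wang et al. has $d=O(Kd_u)$. Suppose their $x_t$ are fixed in advance, the noises are independent, and $\mathbb E[z\mid x]$ lies in a finite class $\Phi$. Take $\Pi$ to be the greedy policies for $\Phi$ and a $1/T$-net of parameters. Treating norm and noise bounds as constants, Theorem 5 gives regret $\widetilde O(\sqrt{T\ln|\Phi|}+\sqrt{d_uKT})$ against their benchmark. No lower bound on the covariance of the follow-up noise is needed.

## 7 Conclusions and Limitations

**Conclusions.** Up to a factor of 3, learning with a late context amounts to full-information learning plus bandit learning under prices. Linear rewards absorb prices as one extra feature. For other classes prices can raise the regret polynomially, and Theorems 3 and 4 determine by how much.

**Limitations.** As in the basic model of Wang et al., the follow-up does not depend on the arm played. We do not cover their extension in which only the chosen arm's follow-up is seen. The lower bound in Theorem 2 uses Assumption 1, changing arm sets and an adaptive environment. The examples in Theorem 4 depend on the horizon. All guarantees are in expectation against a policy fixed in advance. PriceMatch makes polynomially many queries to $\mathcal B$, but we have not optimized their number or run experiments.

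## Appendix A: Algorithm and Regret Analysis for Oblivious Linear Bandits

### A.1 Main Algorithm

We borrow the splitting of data into levels from Auer (2002), and width-dependent confidence levels from Li et al. (2019). Their algorithms choose the level after seeing the features. Ours draws it at random and gives each level its own full-information learner.

Condition on the context sequence. Relabelling arms through $\sigma_t$, we may assume $\sigma_t=\mathrm{id}$. Write $u_t(a)=u(x_t,z_t,a)$, and set
$$D=d\ln(1+TL^2/d),\quad H=\lceil\log_2(T+1)\rceil,\quad \nu_s=\frac{2^{s-1}}{2^H-1},\quad n_s=\nu_sT\quad(s\in[H]).$$

**Parameter learning.** Each round $t$ has a level $s_t\in[H]$. With sums over rounds $i<t$ of level $s$, let
$$\Sigma^s_t=I+\sum_iu_i(a_i)u_i(a_i)^\top,\qquad\hat\theta^s_t=(\Sigma^s_t)^{-1}\sum_iy_iu_i(a_i).$$
Let $\hat f^s_t(a)$ be $\langle u_t(a),\hat\theta_t^s\rangle$ clipped to $[0,1]$.

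**Confidence bounds.** For each arm, suppressing the argument $a$, define
$$\omega^s_t=\min\{1,\|u_t\|_{(\Sigma^s_t)^{-1}}\},\qquad\beta^s_t=\sqrt{2\ln K+\ln\big(1+n_s(\omega^s_t)^2/D\big)},$$
$$b^s_t=\min\{1,2\beta^s_t\omega^s_t\},\qquad\ell^s_t=(\hat f^s_t-b^s_t)_+ .$$
Note that $\beta^s_t>1$. Set $\ell^0_t=0$ and $b^0_t=1$.

> **Algorithm 2: Ladder.** Keep $H$ copies of $\mathcal A$. In round $t$:
>
> 1. Give $x_t$ to each copy $s$ and obtain $P_t^s$.
> 2. Draw $s_t\sim\nu$, play $a_t\sim P_t^{s_t}$, and receive $z_t,y_t$.
> 3. Give every copy $s$ the vector $(\ell^{s-1}_t+4b^s_t)/5\in[0,1]^K$.

### A.2 Proof of Theorem 5

Let $e^s_t=\max_a(|\hat f^s_t(a)-f_t(a)|-b^s_t(a))_+$ for $s\ge1$, and $e^0_t=0$. Then for all $s\ge0$,
$$f_t-2b^s_t-e^s_t\ \le\ \ell^s_t\ \le\ f_t+e^s_t.\tag{2}$$

**Step 1: estimation error.** Draw in advance, independently, the levels, the seeds used to sample arms, and a noise value for each round and arm. Let $\mathcal G_s$ be generated by the levels, the seeds, and the noise in rounds of level below $s$.

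Copy $s'$ uses only the arms played at levels $s'-1$ and $s'$, and the rewards at level $s'-1$. By induction on $t$, all arms played at levels at most $s$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, level $s$ therefore has a fixed design and independent noise.

Fix $t,s,a$ and drop the indices. If $b=1$, this arm contributes nothing to $e^s_t$. Otherwise $\omega=\|u\|_{\Sigma^{-1}}$ and $b\ge\omega+\beta\omega$. We have
$$\langle u,\hat\theta-\theta\rangle=-u^\top\Sigma^{-1}\theta+Z,$$
where the first term has absolute value at most $\omega$. The noise term $Z$ is conditionally sub-Gaussian with variance proxy $u^\top\Sigma^{-1}(\Sigma-I)\Sigma^{-1}u\le\omega^2$. Thus
$$\mathbb E[(|Z|-\beta\omega)_+\mid\mathcal G_s]\le2\omega\int_\beta^\infty e^{-r^2/2}\,dr\le2\omega e^{-\beta^2/2}\le\frac2K\sqrt{D/n_s}.$$
Clipping only reduces the error. Summing over arms gives $\mathbb E\,e^s_t\le2\sqrt{D/n_s}$.

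**Step 2: telescoping across levels.** Let $B_s=\sum_tb^s_t(a^\star_t)$. The guarantee of copy $s$ and (2) give
$$\sum_t\big(f_t(a_t^\star)-\langle P^s_t,f_t\rangle\big)\le5R_{\mathcal A}+2B_{s-1}-4B_s+4\sum_t\langle P^s_t,b^s_t\rangle+2\sum_te^{s-1}_t.$$
Multiply by $\nu_s$, sum over $s$ and take expectations. Since $\nu_{s+1}=2\nu_s$, we have $\sum_s\nu_s(2B_{s-1}-4B_s)\le2\nu_1T\le2$. The regret is therefore at most
$$5R_{\mathcal A}+2+4\,\mathbb E\sum_tb_t^{s_t}(a_t)+8\sum_s\sqrt{Dn_s}.\tag{3}$$

**Step 3: widths of played arms.** Let $N_s$ be the number of rounds of level $s$, so $\mathbb EN_s=n_s$. Summing over the arms played in these rounds, Fact 3 gives $\sum\omega^2\le2D$. Using $\ln(1+r)\le r$, we get $\sum\beta^2\le2N_s\ln K+2n_s$. By Cauchy–Schwarz and Jensen,
$$\mathbb E\sum_{t:s_t=s}b^s_t(a_t)\le4\sqrt{Dn_s\ln(eK)}.$$
Finally, $\sum_s\sqrt{n_s}\le\sqrt T/(1-2^{-1/2})\le3.5\sqrt T$ and $DT\ln(eK)\ge1$. So (3) is at most $5R_{\mathcal A}+(2+56+28)\sqrt{DT\ln(eK)}$. ∎

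## Appendix B: Missing Proofs

### B.1 Proof of the Market-Clearing Lemma

The coordinates of $v^j$ sum to zero, so $\max_bv^j_b\ge0$. If $v^j_a\le-1$, then $c^j_a=0$ and $q(c^j)_a=0$, so this coordinate does not decrease. Otherwise it decreases by at most $\eta\le1$. Hence $v_a^j\ge-2$ always, and $\|v^{n+1}\|_1\le4K$. As $v^{n+1}=\eta\sum_j(p-q(c^j))$, part (i) follows.

We have $c^j_a\ge1+v^j_a-\max_bv^j_b$, with equality on the support of $q(c^j)$. Therefore $\langle c^j,q(c^j)-p\rangle\le\langle v^j,q(c^j)-p\rangle$. Also,
$$\|v^{j+1}\|_2^2\le\|v^j\|_2^2-2\eta\langle v^j,q(c^j)-p\rangle+2\eta^2 .$$
Summing over $j$ gives $\sum_j\langle v^j,q(c^j)-p\rangle\le\eta n$, which proves (ii). ∎

### B.2 Proofs of the Characterization

**Proof of Theorem 1.** The list $c^1,\dots,c^n$ in round $t$ is determined by the past and $(x_t,z_t,\sigma_t)$. It does not depend on $a_t$ or $y_t$. Let $\bar q_t=\frac1n\sum_jq_t(c^j)$. For the analysis, define an *ideal run* that draws $a_t$ from $\bar q_t$ instead of $p_t$ and is otherwise identical.

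By Lemma 1(i), $p_t$ and $\bar q_t$ are within total variation distance $2K/(\eta n)$. Coupling round by round, the two runs differ with probability at most $2KT/(\eta n)$. The realized regret lies in $[-T,T]$, so the expected regrets differ by at most $4KT^2/(\eta n)\le\epsilon/2$.

Consider the ideal run. Given the past and $(x_t,z_t,\sigma_t)$,
$$\Pr(j_t=j,\ a_t=a)=q_t(c^j)_a/n.\tag{4}$$
Equivalently, $j_t$ is drawn uniformly first, and $\mathcal B$ then chooses $a_t$ in response to $O_t(c_t)$. So $\mathcal B$ faces a legitimate priced environment with the same $M$ and $\pi^\star$. That environment simulates the original one, $\mathcal A$, and the iteration (1).

With $h_t=f_t+c_t$, write
$$f_t(a^\star_t)-f_t(a_t)=\underbrace{h_t(a^\star_t)-h_t(a_t)}_{\rm I}+\underbrace{\langle p_t,c_t\rangle-c_t(a^\star_t)}_{\rm II}+\underbrace{c_t(a_t)-\langle p_t,c_t\rangle}_{\rm III}.$$

*Term I.* The benchmark arm in the offer is $\tau_{c_t}(a^\star_t)$. If it differs from $a_t^\star$, it has price 1 and $a_t^\star$ has price 0, so $h_t(a^\star_t)\le1\le h_t(\tau_{c_t}(a^\star_t))$. In either case, term I is at most the regret of $\mathcal B$ in that round. Its expected sum is at most $R_{\mathcal B}$.

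*Term II.* This equals $g_t(\pi^\star(x_t))-\langle P_t,g_t\rangle$. Its sum is at most $R_{\mathcal A}$ on every path.

*Term III.* By (4), its conditional mean is $\frac1n\sum_j\langle c^j,q_t(c^j)-p_t\rangle$. This is at most $\eta$ by Lemma 1(ii).

The ideal run thus has regret at most $R_{\mathcal A}+R_{\mathcal B}+\epsilon/2$. Adding the coupling error proves the theorem. ∎

**Proof of Theorem 2.** The upper bound follows by taking infima in Theorem 1. For the lower bounds, fix a post-serving algorithm $\mathcal L$ with worst-case regret $R$.

*Full information.* Given a sequence $(x_t,g_t)$, run $\mathcal L$ with $\sigma_t=\mathrm{id}$ and $z_t=z^{\xi_t}$, where the $\xi_{t,a}\sim\mathrm{Ber}(g_t(a))$ are independent. Let $P_t$ be the unconditional law of $a_t$. It depends only on $x_1,\dots,x_t$ and $g_1,\dots,g_{t-1}$, so it defines a full-information algorithm. Since $\xi_t$ is independent of $a_t$, its regret against any $\pi$ equals that of $\mathcal L$. Hence $V^{\rm full}\le R$.

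*Prices.* Define a priced algorithm that gives $(x_t,\sigma_t)$ to $\mathcal L$ and plays the arm $a_t$ it returns. The algorithm then tosses a fair coin.

- On heads, it gives $\mathcal L$ the true pair $(z_t,y_t)$.
- On tails, it draws $\xi_{t,a}\sim\mathrm{Ber}(c_t(a))$ independently. It gives $\mathcal L$ the follow-up $z^{\xi_t}$ and a sample from the known law $M(x_t,z^{\xi_t},a_t)$.

The coin and $\xi_t$ could equally be drawn before $a_t$. Thus $\mathcal L$ faces a legitimate post-serving environment, which simulates the priced one and, on tails, privately samples the feedback that the priced one observes.

Averaged over the coin and $\xi_t$, arm $a$ has reward $(f_t(a)+c_t(a))/2$ in this environment. The priced regret is therefore exactly twice the regret of $\mathcal L$, and $V^{\rm price}\le2R$. Taking the infimum over $\mathcal L$ and adding the two bounds completes the proof. ∎

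### B.3 Proofs on the Cost of Lateness

**Lemma 2.** Under the hypotheses of Theorem 3, for every integer $m\ge2$,
$$V^{\rm price}\le3T/m+2mV^{\rm pre}+\sqrt{8mT\ln N}.$$

*Proof.* Let $\mathcal U$ be an ordinary bandit algorithm with worst-case regret $R$. We build a priced algorithm from one copy of $\mathcal U$ and a distribution $w_t(\pi)\propto\exp(-\kappa\sum_{i<t}\hat\ell_i(\pi))$ on $\Pi$. The rate $\kappa$ and the losses $\hat\ell_i$ are specified below. We drop the index $t$.

*Groups.* Policy $\pi$ recommends $a^\pi=\sigma(\pi(x))$, whose price we write as $c(\pi)$. Sort the policies by decreasing price and cut the list into consecutive groups, closing a group as soon as its weight reaches $1/m$. Only the last group can be lighter than $1/m$. All weights are positive, so there are at most $m$ groups.

Let $g(\pi)$ be the group of $\pi$, and let $\underline c_g$ be the lowest price in group $g$. The members of a group other than its last have total weight below $1/m$. The price ranges of the groups have total length at most 1. Hence
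$$\sum_\pi w(\pi)\big(c(\pi)-\underline c_{g(\pi)}\big)\le1/m.\tag{5}$$

*Play.* Draw a group $\hat g$ from the distribution
$$p_g=(1-1/m)\,w(g)+\mathbb 1\{g\text{ is last}\}/m.$$
It satisfies $p_g\ge1/(2m)$ and $p_g\ge w(g)/2$. Show $\mathcal U$ the contexts $(x,z)$ with available set $\{a^\pi:\pi\in\hat g\}$. Play its arm, return the reward $y$ to it, and set
$$\hat\ell(\pi)=1-c(\pi)+\frac{(1-y)\,\mathbb 1\{\hat g=g(\pi)\}}{p_{g(\pi)}}\ \ge0.$$

*Analysis.* Condition on the past and on $(x,z,\sigma,c)$. Let $\mu_g$ be the expected reward of $\mathcal U$ if group $g$ is drawn. Put
$$\rho_g=\max_{\pi\in g}f(a^\pi)-\mu_g\ge0,\qquad G(\pi)=\mu_{g(\pi)}+c(\pi).$$
The payoff of the benchmark satisfies
$$f(a^\star)+c(a^\star)\le G(\pi^\star)+\rho_{g(\pi^\star)}\le G(\pi^\star)+2m\sum_gp_g\rho_g.\tag{6}$$
By (5), the expected payoff of our algorithm is at least
$$\sum_gp_g(\mu_g+\underline c_g)\ge\sum_gw(g)(\mu_g+\underline c_g)-\frac2m\ge\langle w,G\rangle-\frac3m.\tag{7}$$

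The quantity $\sum_gp_g\rho_g$ is the conditional regret of $\mathcal U$ in this round, so its expected sum over rounds is at most $R$.

Next, $\mathbb E\hat\ell(\pi)=2-G(\pi)$ and $\mathbb E\hat\ell(\pi)^2\le3+1/p_{g(\pi)}$. Thus $\mathbb E\langle w,\hat\ell^2\rangle\le3+2m\le4m$. Fact 1 with $\kappa=\sqrt{\ln N/(2mT)}$ gives
$$\mathbb E\sum_t\big(G_t(\pi^\star)-\langle w_t,G_t\rangle\big)\le\sqrt{8mT\ln N}.$$
Subtract (7) from (6), sum over rounds and take the infimum over $\mathcal U$. ∎

**Proof of Theorem 3.** Let $B$ be the maximum in the statement. If $T/B<2$, then $V^{\rm post}\le T\le2B$.

Otherwise take $m=\lfloor T/B\rfloor\ge2T/(3B)$. Since $m\le T/B$, the definition of $B$ gives $mV^{\rm pre}\le B$ and $mT\ln N\le B^2$. Lemma 2 yields $V^{\rm price}\le(4.5+2+\sqrt8)B$. Also $V^{\rm full}\le\sqrt{(T/2)\ln N}\le B/2$, because $m\ge2$. The upper bound of Theorem 2 now gives $V^{\rm post}\le10B$. ∎

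**Proof of Theorem 4.** The construction adapts the small perturbation of a flat payoff used by Kleinberg and Leighton (2003).

Split the arms into $m$ tiers of $J$ arms each. An arm $a$ in tier $k\in[m]$ has base value $v_a=\frac14+\frac{k-1}{2m}$. Let $\Delta=1/(8m)$, $\mathcal X=[S]$ and $\mathcal Z=\{\circ\}\cup\{0,1\}^K$, and let $\Pi$ contain all maps $[S]\to[K]$. A model selects one arm $i_x$ for each $x$. Rewards are Bernoulli with means
$$f(x,\circ,a)=v_a+\Delta\,\mathbb 1\{a=i_x\},\qquad f(x,\xi,a)=\xi_a.$$
Assumption 1 holds.

*Upper bound on $V^{\rm pre}$.* If $z_t\ne\circ$, the best available arm is known, and we play it. If $z_t=\circ$, the best available arm lies in the highest available tier. Within that tier, play the available arm with the largest likelihood ratio of $\mathrm{Ber}(v_a+\Delta)$ to $\mathrm{Ber}(v_a)$. The ratio is computed from that arm's earlier rewards in context $(x_t,\circ)$.

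Fix $x$ and write $i=i_x$. Realize the successive rewards of each arm in context $(x,\circ)$ as independent i.i.d. sequences. Let $\Lambda_a(k)$ be the likelihood ratio of arm $a$ after $k$ rewards.

The process $1/\Lambda_i(k)$ is a nonnegative martingale starting at 1. By Ville's inequality, $W=\sup_k1/\Lambda_i(k)$ satisfies $\Pr(W\ge r)\le1/r$, so $\mathbb E\sqrt W\le2$.

For $b\ne i$, $\mathbb E\sqrt{\Lambda_b(1)}$ is the Bhattacharyya coefficient of two laws at total variation distance $\Delta$. It is at most $\sqrt{1-\Delta^2}\le1-\Delta^2/2$.

Regret arises only when one of the $J-1$ other arms $b$ in the tier of $i$ is preferred to $i$, and it then equals $\Delta$. If $b$ has been played $k$ times, this requires $\Lambda_b(k)W\ge1$. By Markov's inequality and independence, the expected number of such plays of $b$ is at most
$$\sum_{k\ge0}2(1-\Delta^2/2)^k=4/\Delta^2.$$
Summing over $x$ and $b$ gives $V^{\rm pre}\le4S(J-1)/\Delta=32S(J-1)m$.

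*Lower bound on $V^{\rm post}$.* Consider the priced game with $z_t=\circ$, $\sigma_t=\mathrm{id}$ and $c_t(a)=1-v_a$. Present each $x$ for a block of $n=Km^2$ rounds. Draw the $i_x$ independently and uniformly, and let $\pi^\star(x)=i_x$. In block $x$, every arm other than $i_x$ costs $\Delta$.

Fix $x$ and the selected arms of the other blocks. Let $N_i$ count the plays of arm $i$ in block $x$. Write $\mathbb E_i$ for expectation when $i_x=i$, and $\mathbb E_0$ when no arm in this block is raised. All the means involved lie in $[1/4,3/4]$, so
$$\mathrm{KL}\big(\mathrm{Ber}(v_i)\,\|\,\mathrm{Ber}(v_i+\Delta)\big)\le16\Delta^2/3=1/(12m^2).$$
The chain rule and Pinsker's inequality give $\mathbb E_iN_i\le\mathbb E_0N_i+n\sqrt{\mathbb E_0N_i/(24m^2)}$. Averaging over $i$ and using Jensen's inequality,
$$\frac1K\sum_i\mathbb E_iN_i\le\frac nK+\frac n{\sqrt{24}}\le\frac{3n}4.$$
Hence $V^{\rm price}\ge\Delta T/4=T/(32m)$, and Theorem 2 gives $V^{\rm post}\ge T/(64m)$. ∎

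### B.4 Proofs of the Applications

By Theorem 2, it suffices to bound $V^{\rm price}$.

**Proof of Corollary 1.** We check that the argument of Foster and Rakhlin (2020) tolerates prices. The case $|\mathcal F|=1$ is trivial. Let $\hat f_t$ be the predictor of Fact 2. Taking expectations there gives
$$\mathbb E\sum_t\big(\hat f_t(a_t)-f_t(a_t)\big)^2\le2\ln|\mathcal F|.$$

Fix a round and $\gamma>0$, and let $\hat h=\hat f_t+c_t$. Play $a\in A_t$ with probability $q_a=1/(\gamma(\lambda-\hat h_a))$, where $\lambda>\max_{A_t}\hat h$ makes these sum to 1. Let $\delta^\star$ be the point mass at $a^\star$. Then
$$\langle\delta^\star-q,\hat h\rangle=\frac{|A_t|-1/q_{a^\star}}{\gamma}.$$
By the AM–GM inequality in each coordinate,
$$\langle\delta^\star-q,f_t-\hat f_t\rangle\le\frac{1/q_{a^\star}-1}{\gamma}+\frac\gamma4\sum_aq_a\big(f_t(a)-\hat f_t(a)\big)^2.$$
Adding these and summing over rounds bounds the priced regret by $KT/\gamma+(\gamma/2)\ln|\mathcal F|$. The best $\gamma$ gives $\sqrt{2KT\ln|\mathcal F|}$. ∎

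**Proof of Corollary 2.** Run the algorithm of Fact 4 in dimension $d+1$. Its menu consists of the vectors $(u(x_t,z_t,a),c_t(a))/\sqrt2$ for $a=\sigma_t(1),\dots,\sigma_t(K)$. Give it the reward $(y_t+c_t(a_t))/2$ plus independent $\mathcal N(0,3/4)$ noise. This is a linear bandit with parameter $(\theta,1)/\sqrt2$ and standard Gaussian noise. The priced regret is at most twice its regret. ∎

## Appendix C: Technical Lemmas

**Fact 1 (Exponential weights; Cesa-Bianchi and Lugosi, 2006).** For nonnegative loss vectors $\ell_t$ on $N$ experts, $w_t\propto\exp(-\kappa\sum_{i<t}\ell_i)$ and any expert $\pi$,
$$\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t(\pi)\big)\le\frac{\ln N}\kappa+\frac\kappa2\sum_t\langle w_t,\ell_t^2\rangle.$$
For losses in $[0,1]$, a suitable $\kappa$ makes the left side at most $\sqrt{(T/2)\ln N}$.

**Fact 2 (Square loss; Cesa-Bianchi and Lugosi, 2006).** Let predictions and outcomes lie in $[0,1]$. On every sequence, the exponentially weighted average of a finite class $\mathcal F$ with rate $1/2$ has cumulative square loss at most $2\ln|\mathcal F|$ above that of each $f\in\mathcal F$.

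**Fact 3 (Elliptical potential; Abbasi-Yadkori et al., 2011).** If $u_1,\dots,u_n\in\mathbb R^d$ have norm at most $L$ and $\Sigma_i=I+\sum_{j<i}u_ju_j^\top$, then
$$\sum_{i=1}^n\min\{1,\|u_i\|^2_{\Sigma_i^{-1}}\}\le2d\ln(1+nL^2/d).$$

**Fact 4 (Adaptive menus; Jin, 2026).** Consider a linear bandit with parameter and features in the unit ball of $\mathbb R^d$, standard Gaussian noise, and $T\ge d\ge2$. Let the menus of $K\ge2$ features depend on the parameter, the history and private randomness. Some algorithm has expected regret $\widetilde O(\min\{K,d\}^{1/4}\sqrt{dT})$ against the best feature of each menu.
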